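# The Complexity of Finding a Critical Point of the Source Localization Problem in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for maximum likelihood source localization are designed to reach a critical point, which is regarded as the attainable substitute for a global minimizer. We determine the complexity of this task when the dimension $n$ is part of the input and all numbers are written in binary. The centroid of the sensors always lies within the mean range $\bar d$ of every stationary point. We prove that, for each fixed $\alpha\in(0,1)$, it is PLS-hard to come within $(1-\alpha)\bar d$ of even one stationary point, saddle points included. Finding a point whose gradient is below a given tolerance is PLS-complete. For the smooth constrained reformulation of Luke, Sabach, Teboulle and Zatlawey, the corresponding task is CLS-complete, even for one fixed sensor array in each dimension and relative range errors of at most $2/n$. We also prove an inapproximability result in the plane, for networks with many sources and weighted measurements.

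**Keywords:** Single source localization, nonsmooth nonconvex minimization, critical points, PLS, CLS, hardness of approximation, network localization.

**AMS Subject Classification:** 90C26, 90C60, 68Q17, 65K05.

## 1 Introduction

Suppose that sensors at known positions $a_1,\ldots,a_m\in\mathbb R^n$ report noisy ranges $d_1,\ldots,d_m>0$ to an unknown source. Under independent Gaussian errors of equal variance, the maximum likelihood estimate of the source solves

$$\min_{x\in\mathbb R^n}\Big\{f(x):=\sum_{j=1}^m\big(\|x-a_j\|-d_j\big)^2\Big\}.\tag{LS}$$

The function $f$ is nonconvex, and it fails to be differentiable on the set $\mathcal A$ of sensors. If squared ranges are fitted instead, a global solution can be obtained from a generalized trust region subproblem [4] or an eigenvalue problem [17]. For (LS) itself, work has concentrated on convex relaxations [4] and on convergence to critical points. Beck, Teboulle and Chikishev [5] analyzed a fixed point method and a weighted least squares method. Luke, Sabach, Teboulle and Zatlawey [18] rewrote (LS) as a smooth problem with ball constraints, and proved that a simple method of multipliers converges from every starting point to a critical point of that reformulation. Gur, Sabach and Shtern [11] obtained a result of the same kind for networks with many sources.

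The convergence theorem of [18] does not say how long one must wait before the iterate is close to its limit. It also leaves open whether another method could find a critical point quickly. In this paper we answer the second question, for all algorithms at once.

The answer uses two classes of search problems that always have a solution. The class PLS [14] consists of the problems solvable by discrete local search. Its subclass CLS [6], which equals PPAD $\cap$ PLS, consists of those solvable by gradient descent on a polytope [9]. Neither class is believed to be solvable in polynomial time, and they are believed to differ. We prove three results.

1. Every stationary point of $f$ lies within $\bar d:=\frac1m\sum_jd_j$ of the centroid $\bar a:=\frac1m\sum_ja_j$. When $n$ is part of the input, this trivial guarantee is optimal: for every fixed $\alpha\in(0,1)$, it is PLS-hard to find a point within $(1-\alpha)\bar d$ of some stationary point. Meeting the stopping criterion $\|\nabla f(x)\|\le\varepsilon$, with $\varepsilon$ in binary, is PLS-complete (Theorem 5.1).

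2. In the same setting, finding an approximate critical point of the reformulation in [18] is CLS-complete (Theorem 5.2). The two formulations have the same global solutions, but their critical point problems are not equivalent unless CLS $=$ PLS.

3. For weighted networks in the plane, with anchors in the unit disc and ranges at most $1$, it is PLS-hard to approximate a stationary configuration with root mean square error $1/3$ (Theorem 6.1).

These are worst case results, and the instances use numbers with polynomially many bits. The instances of Theorem 5.1 have even dimension and an array that is exponentially small compared with the ranges. Those of Theorem 6.1 have weights of very different sizes. We make no hardness claim for a single source in fixed dimension.

The closest earlier results concern general classes of functions. Hollender and Zampetakis [13] proved that finding an unconstrained stationary point is PLS-complete when the objective is given by an arbitrary program. Finding a KKT point on a box is CLS-complete for arithmetic circuits [9], for polynomials of degree five [3], and for quadratics [10]. Ahmadi and Hall [1] showed that coarse approximation of critical points is NP-hard for general polynomials, which need not have any. For distance fitting with many unknown points, global minimization is NP-hard [7]. None of these results applies to critical points of (LS), where one may only place sensors and choose positive ranges, and where a single easily found saddle point would defeat a reduction.

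Several of our tools are borrowed. Encoding local search by valleys in a periodic landscape comes from [13], which builds on [9]. Simulating a circuit by penalties with decreasing weights is due to Krentel [15] and was developed in [3, 10]. Splitting a grid into residue classes in order to read binary digits follows [10]. Kumar and Sivakumar [16] used list decodable codes to make NP witnesses hard to approximate.

Section 2 defines the two search problems and proves the upper bounds. Section 3 constructs a smooth function whose critical points are all hard to locate, and Section 4 converts such functions into quartic polynomials. Section 5 realizes these polynomials by sensors and proves the main theorems. Section 6 treats planar networks.

We write $\mathcal B$ for the closed unit ball, $\mathbb S_\nu$ for the unit sphere of $\mathbb R^\nu$, and $\hat x=x/\|x\|$. A positive number is *moderate* if it is at most $2^{p(s)}$, where $p$ is a fixed polynomial and $s$ is the size of the data of the current step. Most steps introduce one small or large parameter. **The symbol $O(\cdot)$ hides a moderate constant that does not depend on this parameter.** The parameter can therefore be chosen sufficiently small, or large, with polynomially many bits. All constructions take polynomial time.

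## 2 Two Notions of a Critical Point

We call $x$ an *$\varepsilon$-stationary point* of $f$ if $x\notin\mathcal A$ and $\|\nabla f(x)\|\le\varepsilon$. For $\varepsilon=0$ we say *stationary*. At a sensor, $f(x+h)+f(x-h)<2f(x)$ for small $h\ne0$, so every local minimizer is stationary. Outside $\mathcal A$,

$$\frac{\nabla f(x)}{2m}=x-\mathcal T(x),\qquad \mathcal T(x):=\bar a+\frac1m\sum_{j=1}^md_j\frac{x-a_j}{\|x-a_j\|}.\tag{2.1}$$

In particular, every stationary point satisfies $\|x-\bar a\|\le\bar d$.

The reformulation in [18] minimizes

$$F(x,\mathbf u)=\sum_{j=1}^m\Big(\frac12\|x-a_j\|^2-d_j\langle u_j,x-a_j\rangle\Big)$$

over $\mathbb R^n\times\mathcal B^m$. We call a feasible $(x,\mathbf u)$ an *$\varepsilon$-critical pair* if

$$\Big\|\sum_{j=1}^m(x-a_j-d_ju_j)\Big\|\le\varepsilon,\qquad \|x-a_j\|-\langle u_j,x-a_j\rangle\le\varepsilon\quad\text{for all }j.\tag{2.2}$$

For $\varepsilon=0$ these are the criticality conditions (2.4) and (2.5) of [18]. They are equivalent to stationarity when $x\notin\mathcal A$, but they can also hold at a sensor.

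The input of our problems consists of $n$, rational sensors and ranges, and a rational $\varepsilon>0$. We say that a problem belongs to a class if it reduces in polynomial time to a member of the class.

**Proposition 2.1.** *Finding an $\varepsilon$-stationary point belongs to PLS. Finding an $\varepsilon$-critical pair belongs to CLS.*

*Proof.* The function $f-m\|\cdot\|^2$ is concave. Hence, for $x\notin\mathcal A$ and all $x'$,

$$f(x')\le f(x)-\frac{\|\nabla f(x)\|^2}{4m}+m\|x'-\mathcal T(x)\|^2.$$

Choose $h\le1$ such that $\mathcal A\subset h\mathbb Z^n$ and $32m^2nh^2\le\varepsilon^2$. Consider the points of $h(\mathbb Z+\frac12)^n$ in a cube containing $\bar a+(\bar d+1)\mathcal B$. None of them is a sensor. Let the neighbor of $x$ be such a point within $2h\sqrt n$ of $\mathcal T(x)$. Let the potential be $f$, computed with error at most $\varepsilon^2/(32m)$. The potential decreases strictly unless $x$ is $\varepsilon$-stationary, which proves the first claim.

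Rounding the vectors $(x-a_j)/\|x-a_j\|$ into $\mathcal B$ shows that the second problem is also in PLS. For membership in PPAD, put $u_j(x)=\theta(\|x-a_j\|^2)(x-a_j)$. Here $\theta$ is a rational, piecewise linear approximation from below of $s\mapsto(s+\varepsilon^2/4)^{-1/2}$ on a sufficiently fine grid. The second condition in (2.2) then holds throughout the cube. The map $x\mapsto\bar a+\frac1m\sum_jd_ju_j(x)$ sends the cube into itself, is computable in polynomial time, and has a moderate Lipschitz constant. Finding a point that such a map moves by at most $\varepsilon/m$ is in PPAD [8]. Finally, CLS $=$ PPAD $\cap$ PLS [9]. □

The lower bounds use three known facts.

**(F1)** The following problem, ITER, is PLS-complete [19, 9]. A Boolean circuit describes a map $S$ of $\{0,\ldots,2^b-1\}$ into itself, with $S(v)\ge v$ and $S(0)>0$. Call $v$ *active* if $S(v)>v$. A *solution* is an active $v$ for which $S(v)$ is not active.

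**(F2)** Finding an $\varepsilon$-KKT point of a quadratic polynomial on a box, with $\varepsilon$ in binary, is CLS-complete [10].

**(F3)** For each fixed $\gamma>0$, there is a polynomial time encoding $v\mapsto c(v)\in\{\pm1\}^k$ of $b$-bit strings, with $k$ a power of four, that has the following property. Given $s\in\{\pm1\}^k$, one can list in polynomial time all $v$ with $\langle s,c(v)\rangle\ge\gamma k$. A Reed–Solomon code concatenated with a Hadamard code has this property [12, 20].

Our intermediate problems live on sets $X=\mathbb S_\nu\times Y$, where $Y$ is a box or a Euclidean space and either factor may be absent. A point $p\in X$ is *$\varepsilon$-critical* for a differentiable function $g$ if

$$\operatorname{dist}\big(0,\nabla g(p)+N_X(p)\big)\le\varepsilon,$$

where $N_X$ is the normal cone. On a box this is the $\varepsilon$-KKT condition, up to the choice of norm.

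## 3 A Function Whose Critical Points Are All Hard to Locate

Fix an instance of ITER. Let $\sigma(s)$ equal $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. Put $\phi(s)=\sigma(s+1)-\sigma(s)$. The function $\phi$ is even, supported on $[-1,1]$, and nonincreasing on $[0,\infty)$. Its integer translates sum to one.

### 3.1 A Construction on the Cylinder

Let $\Gamma\subset\mathbb R^3$ be the union, over all active $v$, of the polygonal paths

$$(v,v,0)\to(v,v,v)\to(S(v),v,v)\to(S(v),S(v),v).$$

An integer point $p\in\Gamma$ has *exit $i$* if $[p,p+e_i]\subset\Gamma$. The three exits require, respectively,

$$p_3=p_2\le p_1<S(p_3),\qquad p_3\le p_2<p_1=S(p_3),\qquad p_3<p_2=p_1\ \text{ with $p_1$ active}.$$

These conditions exclude each other, so $p$ has at most one exit. A point without an exit must be an endpoint $(S(v),S(v),v)$ with $S(v)$ inactive. In that case $v$ is a solution.

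Put $L=2^{b+1}$ and

$$\chi(x)=\sum_{p\in2\Gamma\cap\mathbb Z^3}\ \prod_{i=1}^3\phi(x_i-p_i).$$

We write $x=(t,y_1,y_2)$. The function $\chi$ vanishes when some coordinate is at least $L-1$. The origin is the only point of $\Gamma$ with first coordinate zero, so $\chi(0,y)=\psi(y):=\phi(y_1)\phi(y_2)$.

With $s=y_1+y_2$ and $\Lambda=5L+3$, let

$$K_0=-s,\qquad K_1=s-4L,\qquad K_2=s-\Lambda\psi+L+3,\qquad K_3=-s-\Lambda\psi+L+3.$$

Define $G(t,y)=-t-s-\Lambda\chi(t,y)$ for $0\le t\le L$. For $t=L+i+\theta$, with $i\in\{0,1,2\}$ and $\theta\in[0,1]$, define

$$G(t,y)=-t+(1-\sigma(\theta))K_i+\sigma(\theta)K_{i+1}.$$

We have $G(L+3,\cdot)=G(0,\cdot)$, and $\partial_tG=-1$ on both sides of every junction. Thus $G$ extends periodically in $t$ with a Lipschitz gradient. Identifying $\mathbb R^2$ with $\mathbb C$, set

$$g_0(re^{\mathrm i\theta},y)=r^2\,G\Big(\frac{L+3}{2\pi}\theta,\,y\Big).$$

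This function has a locally Lipschitz gradient on $\mathbb R^4$.

**Proposition 3.1.** *Every $\frac12$-critical point of $g_0$ on $\mathbb S_2\times[0,L]^2$ satisfies $y_2\in[2v,2v+1]$ for a solution $v$.*

*Proof.* Since $L+3>2\pi$, the inequality $\partial_tG\le-1$ cannot hold at such a point.

On the square we have $K_1\le K_0$ and $K_3\le K_2$. This excludes $t\in[L,L+1]\cup[L+2,L+3]$. For $t\in[L+1,L+2]$, both derivatives $\partial_{y_i}G$ are at least $1$, which forces $y=0$. There $K_1=K_2$ and $\partial_tG=-1$, so this interval is excluded too.

The point therefore lies in a unit lattice cube in $[0,L]^3$. Exactly one vertex $2p$ of the cube has all coordinates even. On the cube, $\chi$ is the multilinear interpolant of the indicator of $2\Gamma$, composed with an increasing change of each coordinate. The only vertices that can belong to $2\Gamma$ are $2p$ and its three neighbors, and a neighbor belongs only if $2p$ does. Consider the following cases.

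- If $p\notin\Gamma$, then $\chi=0$ on the cube.
- If $p\in\Gamma$ and the cube lies in $\{x_i\le2p_i\}$ for some $i$, then the indicator is nondecreasing along all edges in direction $i$.
- If the cube is $2p+[0,1]^3$ and $p$ has exit $i$, then the vertices in $2\Gamma$ are exactly $2p$ and $2p+e_i$.

In each case some partial derivative of $\chi$ is nonnegative, so the corresponding derivative of $G$ is at most $-1$. That variable cannot be $t$. If it is $y_1$ or $y_2$, criticality forces it to equal $L$. But then $\chi$ vanishes nearby and $\partial_tG=-1$.

The only remaining possibility is that the cube is $2p+[0,1]^3$ and $p\in\Gamma$ has no exit. □

### 3.2 Writing the Solution into a Direction

The next lemma enlarges the sphere without creating easy critical points. For $\omega=(\omega_1,\ldots,\omega_r)\in(\mathbb R^\nu)^r$ and large $M$, put

$$g^+(\omega,y)=g\Big(\sum_{i=1}^r\omega_i,\,y\Big)+M\sum_{i=1}^ri\,\|\omega_i\|^2.\tag{3.1}$$

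**Lemma 3.1.** *Suppose that $\nabla g$ has a moderate bound and a moderate Lipschitz constant on each ball of moderate radius about the origin. Let $(\omega,y)$ be $1/M$-critical for $g^+$ on $\mathbb S_{\nu r}\times Y$, with $y=O(1)$. Then there is an index $j$ such that $\omega_i=O(1/M)$ for all $i\ne j$, and $(\hat\omega_j,y)$ is $O(1/M)$-critical for $g$.*

*Proof.* Let $q=O(1)$ be the gradient of $g$ in its first argument at $(\sum_i\omega_i,y)$. For some multiplier $\mu$ and all $i$,

$$q+2(Mi-\mu)\omega_i=O(1/M).$$

We have $|Mi-\mu|\ge M/2$ for all indices except at most one, say $j$. Hence $\omega_i=O(1/M)$ for $i\ne j$, and $\sum_i\omega_i=\hat\omega_j+O(1/M)$. The equation for $j$ shows that $q$ is parallel to $\omega_j$ up to $O(1/M)$. The Lipschitz bound completes the proof. □

Fix $\alpha\in(0,1)$, and take the code of (F3) with $\gamma=\alpha^2/256$. Let $\beta_l(s)$ equal $(1-c_l(v))/2$ on $[2v,2v+1]$. Interpolate by $\sigma$ between these intervals, and extend by constants outside them. Let $D(y)$ be the diagonal $k\times k$ matrix with entries $e^{\mathrm i\pi\beta_l(y_2)}$. Let $\mathsf H$ be the symmetric orthogonal Hadamard matrix, whose entries are $\pm k^{-1/2}$.

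Apply (3.1) to $g_0$ with $r=k$. For $\omega$ in the unit sphere $\mathbb S_{2k}$ of $\mathbb C^k$ and $y\in[0,L]^2$, define

$$g_1(\omega,y)=g_0^+\big(\mathsf HD(y)\omega,\,y\big).$$

A *marker* is a unit vector $(\zeta\,\mathsf H_{lj}\,c_l(v))_{l=1}^k$, where $|\zeta|=1$, $1\le j\le k$, and $v$ is a solution.

**Proposition 3.2.** *For suitable $M$ and $\varepsilon$ with polynomially many bits, the following hold.*

1. *If $(\omega,y)$ is $\varepsilon$-critical for $g_1$, then $\omega$ is within $\alpha/8$ of a marker.*
2. *From any rational $\tilde\omega$ within $1-\alpha/2$ of a marker, a solution can be computed in polynomial time.*

*Proof.* 1. The map $(\omega,y)\mapsto(\mathsf HD(y)\omega,y)$ is a diffeomorphism of the domain. It and its inverse have moderate derivatives, so the image point is $O(\varepsilon)$-critical for $g_0^+$. By Lemma 3.1 and Proposition 3.1, $\mathsf HD(y)\omega=\zeta e_j+O(1/M)$ with $|\zeta|=1$, and $y_2\in[2v,2v+1]$ for a solution $v$. Thus $D(y)=\operatorname{diag}c(v)$, and the claim follows.

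2. We have $\|\tilde\omega\|\le2$, and the real inner product of $\tilde\omega$ with the marker is at least $\alpha/2$. Hence, for some $j$ and some $\zeta'\in\{\pm1,\pm\mathrm i\}$, the numbers $q_l=k\,\mathsf H_{lj}\operatorname{Re}(\zeta'\tilde\omega_l)$ satisfy $\frac1k\sum_lq_l^2\le4$ and

$$\frac\alpha4\le\frac1k\sum_lq_lc_l(v)=\int_0^\infty\frac1k\sum_{l:\,|q_l|>s}\operatorname{sign}(q_l)\,c_l(v)\,ds.$$

The integrand is at most $4/s^2$, so the range $s>32/\alpha$ contributes at most $\alpha/8$. The integrand is therefore at least $\alpha^2/256$ for some $s$.

Keep the signs of those $q_l$ with $|q_l|>s$, and fill the other positions either all with $+1$ or all with $-1$. One of the two resulting words has inner product at least $\gamma k$ with $c(v)$. There are polynomially many choices of $j$, $\zeta'$ and the threshold set. We apply (F3) to each word and test every listed candidate. □

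## 4 A Quartic Reformulation of Smooth Problems

An *elementary gate* is a function of at most four variables with two properties. Its value and gradient can be approximated to any given number of bits in polynomial time. On each ball of moderate radius about the origin, its value, its gradient and the Lipschitz constant of its gradient are moderate.

A *smooth circuit* is a straight-line program of polynomial length made of such gates, all of whose values are moderate on a box containing the domain. It is *polynomial* if it uses only sums, products and rational constants. The functions $g_0$ and $g_1$ are computed by smooth circuits, because membership in $\Gamma$ can be decided in polynomial time.

**Lemma 4.1.** *Given a smooth circuit and $\varepsilon>0$, one can construct a polynomial circuit that computes each of its gate values, as a function of the inputs, with $C^1$ error at most $\varepsilon$.*

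*Proof.* Suppose that each gate is replaced by a function that is $\delta$-close in $C^1$ on a box containing a unit neighborhood of its possible arguments. By induction and the chain rule, all values and gradients change by $O(\delta)$. It is thus enough to approximate one gate $g$. After rescaling, we work on $[\frac14,\frac34]^d$ with $d\le4$.

*Step 1: we use sums, products and $\sigma$.* Let $h=2^{-K-2}$ be small. For $p\in\mathbb Z^d$, let $A_p$ be the first order Taylor polynomial of $g$ at $hp$, with value and gradient computed to accuracy $h^2$. Since the translates of $\phi$ form a partition of unity, the function

$$\tilde g(x)=\sum_pA_p(x)\prod_{i=1}^d\phi(x_i/h-p_i)$$

is $O(h)$-close to $g$ in $C^1$. We compute it exactly, treating each of the $4^d$ residue classes $p\equiv\varrho\pmod4$, $\varrho\in\{0,1,2,3\}^d$, separately.

Fix a coordinate $i$. Put $r_0=x_i-(\varrho_i-2)h\in(0,1)$, and write $2^Kr_0=J+\theta$ with $J$ an integer and $0\le\theta<1$. Within the class, only $p_i=4J+\varrho_i$ can contribute. Its factor is $\phi(4\theta-2)$, which vanishes unless $\frac14<\theta<\frac34$. With $\mu=h/2$, compute

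$$b_l=\sigma\Big(\frac{r_{l-1}-1/2}{\mu}\Big),\qquad r_l=2r_{l-1}-b_l,\qquad \Pi=\prod_{l=1}^K\sigma\Big(\frac{(r_{l-1}-1/2)^2}{\mu^2}-1\Big).$$

If $\Pi\ne0$, then $b_1,\ldots,b_K$ are the binary digits of $J$, and $r_K=\theta$. If $\frac14<\theta<\frac34$, then the exact binary remainders $r_0,\ldots,r_{K-1}$ are at distance at least $h$ from $\frac12$, and so $\Pi=1$. In all cases,

$$\Pi\,\phi(4r_K-2)=\phi(4\theta-2).$$

A Boolean circuit computes the coefficients of $A_p$ from the digits. We write it with the gates $(b,b')\mapsto1-bb'$, which preserve $[0,1]$. Its output is correct whenever the factor multiplying it is nonzero. This gives a smooth circuit for $\tilde g$.

*Step 2: we remove $\sigma$.* We have $\sigma(s)=s_+^2(3-2s)+(s-1)_+^2(2s+1)$ and $2s_+^2=s^2+s|s|$. By homogeneity, it remains to approximate $s|s|$ on $[-1,1]$.

Let $\pi_j$ be the $j$-th iterate of the Newton–Schulz map $\pi_1(s)=(3s-s^3)/2$. It is odd, and it is increasing and concave on $[0,1]$. Moreover, $\pi_1(s)\ge\frac{11}8s$ on $[0,\frac12]$ and $1-\pi_1(s)\le\frac34(1-s)$ on $[\frac12,1]$. Hence $\pi_j(\delta)\ge1-\delta^2$ for some $j$ proportional to $\log(1/\delta)$. Concavity gives $\pi_j'\le\delta$ on $[2\delta,1]$ and $s\pi_j'(s)\le1$ on $[0,1]$. Therefore $s^2\pi_j(s)$ is $O(\delta)$-close to $s|s|$ in $C^1$. □

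Now let a polynomial circuit compute $g(\omega,y)$ on $\mathbb S_\nu\times[-1,1]^d$. We may assume that its first $\nu$ gates copy $\omega$ and that no other gate reads $\omega$. Divide all gate values by a moderate number $B$, so that they lie in $[-\frac12,\frac12]$. The circuit becomes

$$z_l^*=q_l(\omega,y,z_1^*,\ldots,z_{l-1}^*),\quad l=1,\ldots,K,\qquad g=Bz_K^*,$$

with $\deg q_l\le2$. Put $\theta_l=\delta$ for $l\le\nu$ and $\theta_l=\delta^l$ for $l>\nu$, and define

$$Q(\omega,y,z)=\frac12\sum_{l=1}^K\theta_l\big(z_l-q_l(\omega,y,z)\big)^2+\delta^{K+1}z_K.$$

On the sphere, $Q$ depends on $\omega$ only through a negative multiple of $\sum_{l\le\nu}\omega_lz_l$.

**Lemma 4.2.** *Let $(\omega,y,z)$ be $\delta^{K+2}$-critical for $Q$ on $\mathbb S_\nu\times[-1,1]^{d+K}$, with $\delta$ small. Then $z=z^*+O(\delta)$, and $(\omega,y)$ is $O(\delta)$-critical for $g$.*

*Proof.* Put $r_l=z_l-q_l$. Then $\theta_l^{-1}\partial_{z_l}Q=r_l+O(\delta)$. If the earlier gates are correct up to $O(\delta)$, then $q_l=z_l^*+O(\delta)$. Criticality then excludes $z_l=\pm1$ and gives $r_l=O(\delta)$. By induction, $z=z^*+O(\delta)$ and $\nabla_zQ=O(\delta^{K+2})$.

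Hold the residuals $r_l$ fixed, and let $Z(\omega,y)$ solve the triangular system $Z_l=q_l(\omega,y,Z)+r_l$. Its Jacobian differs from that of $z^*$ by $O(\delta)$. Along the graph of $Z$, the function $Q$ equals $\delta^{K+1}Z_K$ plus a constant. Differentiating this identity gives

$$\nabla_{(\omega,y)}Q=\delta^{K+1}\big(\nabla z_K^*+O(\delta)\big),$$

which proves the second claim. □

We next remove the box. Rename all box variables $y$. Scale $Q$ so that $|\partial_{y_i}Q|\le\max\{1,\|y\|_\infty^3\}$ for all $y$ and all unit $\omega$. For a large odd integer $K$, put $\gamma=2^{-K-3}$ and

$$P=Q+\frac1\gamma\sum_i\sum_{l=0}^K\big(s_{i,l}^2-s_{i,l+1}\big)^2,\qquad s_{i,0}:=y_i,\quad s_{i,K+1}:=0.$$

The variables $w=(s_{i,l})_{0\le l\le K}$ are unconstrained. For large $K$, the quartic part $P_4$ of $P$ is at least $\sum_iw_i^4$.

**Lemma 4.3.** *Let $(\omega,w)$ be $\gamma^5$-critical for $P$. Then $\|y\|_\infty<1$. Rounding each $y_i$ with $|y_i|>1-\sqrt\gamma$ to $\pm1$ yields an $O(\sqrt\gamma)$-critical point of $Q$ on the product of the sphere and the box.*

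*Proof.* Put $\eta=\gamma^5$. Fix $i$, suppress it in $s_{i,l}$, and write $r_l=s_l^2-s_{l+1}$. Criticality gives

$$|r_{l-1}-2s_lr_l|\le\eta\quad(1\le l\le K),\qquad \Big|\partial_{y_i}Q+\frac4\gamma y_ir_0\Big|\le\eta.\tag{4.1}$$

*(a) If $|s_l|\ge1$, then $r_l>\gamma$.* Suppose that $r_l\le\gamma$. Induction on $j>l$ gives

$$s_j\ge1-(2^{j-l}-1)\gamma\ge\tfrac34,$$

together with $r_j\le(\gamma+\eta)/(2s_j)\le\gamma$ when $j\le K$. This contradicts $s_{K+1}=0$.

*(b) We have $r_l\ge-\gamma^4$ for all $l$, and $s_l\ge-2\eta$ for $l\ge1$.* For $1\le l\le K$, (4.1) gives

$$s_l(1+2r_l)\ge s_{l-1}^2-\eta\ge-\eta.\tag{4.2}$$

If $r_l\ge0$, then (4.2) implies $2s_lr_l\ge-\eta$, so $r_{l-1}\ge-2\eta$. If $r_l<0$, then $|s_l|<1$ by (a), so $r_{l-1}\ge2r_l-\eta$. Starting from $r_K\ge0$, we obtain $r_l\ge-2^{K+1}\eta\ge-\gamma^4$. The bound on $s_l$ now follows from (4.2).

*(c) We have $\|y\|_\infty<1$.* Otherwise choose $i$ with $|y_i|=\|y\|_\infty\ge1$. If $s_1\le1$, then $r_0\ge\gamma s_1$ by (a). If $s_1>1$, then (a) and (4.1) give $r_0\ge2\gamma s_1-\eta\ge\gamma s_1$. In both cases $y_i^2=r_0+s_1\le2r_0/\gamma$. The last inequality in (4.1) yields $2|y_i|^3\le|y_i|^3+\eta$, which is impossible.

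*(d) If $|y_i|\le1-\sqrt\gamma$, then $|r_0|\le\gamma^4$.* By (b), $|s_{l+1}|\le s_l^2+\gamma^4$. Induction gives

$$|s_l|\le(1-\sqrt\gamma)^{2^l}+(2^l-1)\gamma^4\le1.$$

For large $K$ it follows that $|s_K|\le2\gamma^3$. Since $|r_{l-1}|\le2|r_l|+\eta$, we get $|r_0|\le2^K(4\gamma^6+\eta)\le\gamma^4$.

By (d) and (4.1), $|\partial_{y_i}Q|\le5\gamma^3$ for the coordinates that are not rounded. By (b), $\operatorname{sign}(y_i)\,\partial_{y_i}Q\le5\gamma^3$ for those that are. Also $\nabla_\omega P=\nabla_\omega Q$, and rounding changes $\nabla Q$ by $O(\sqrt\gamma)$. □

The last step prescribes the leading form. We write $z^\flat$ for the first $\nu$ coordinates of $z$.

**Proposition 4.1.** *Let a smooth circuit compute $g$ on $\mathbb S_\nu\times Y$, where $Y$ is a box, and let $\varepsilon>0$. One can find a polynomially bounded $n$, divisible by $\nu$ and larger than any given constant, with the following property. For any rational $\lambda>0$ and $\lambda'\ge0$, one can construct $\varepsilon'>0$, $\kappa>0$ and a polynomial $C$ of degree at most three such that every $\varepsilon'$-critical point $(\omega,z)\in\mathbb S_\nu\times\mathbb R^n$ of*

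$$R(\omega,z)=H(z)+C(z)-\kappa\langle\omega,z^\flat\rangle,\qquad H(z)=\lambda\|z\|^4+\lambda'\sum_iz_i^4,\tag{4.3}$$

*yields an $\varepsilon$-critical point $(\omega,y)$ of $g$, with $y$ computable from $z$ in polynomial time. Moreover, each gate value at $(\omega,y)$ is within $\varepsilon$ of $Bz_i$, for a known index $i$ and a known moderate $B\ge1$. If the sphere is absent, the same holds without the term in $\omega$.*

*Proof.* Lemmas 4.1–4.3 give a polynomial $P(\omega,w)$, $w\in\mathbb R^N$, that has all these properties except for its leading form. By adding dummy variables with terms $w_i^4$, we make $N$ a large multiple of $\nu$. Put $n=N+N^2$ and $z=(w,w')$.

Since $\|w\|^4=\|w\otimes w\|^2$, for a small $\delta>0$ there is a rational symmetric matrix $A\succeq\lambda I$ with

$$H(w,0)-\delta P_4(w)=\tfrac12\langle A(w\otimes w),w\otimes w\rangle.$$

Fix $\delta$. For large $M$, put $r=Mw'-A(w\otimes w)$ and

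$$R=\delta P(\omega,w)+\tfrac12\langle A^{-1}r,r\rangle+\big[H(w,w')-H(w,0)\big].$$

The quartic part of $R$ is $H$, so $R$ has the form (4.3).

Consider a $1/M$-critical point, and apply the operator $\langle w,\nabla_w\rangle+2\langle w',\nabla_{w'}\rangle$ to $R$. The bracket contributes a nonnegative amount, because it is a polynomial in the squared coordinates with nonnegative coefficients. Hence

$$4\delta P_4(w)+2\langle A^{-1}r,r\rangle\le O\big(1+\|w\|^3+\|r\|\big).$$

Thus $w$ and $r$ are $O(1)$, and $w'=O(1/M)$. The bracket therefore has gradient $O(1/M)$. The equation for $w'$ gives $r=O(1/M)$, and the equation for $w$ gives $\nabla_wP=O(1/M)$. Since $\nabla_\omega R=\delta\nabla_\omega P$, the point $(\omega,w)$ is $O(1/M)$-critical for $P$. □

We shall realize $R$ at a small scale $\tau$, and use the following lemma to return to unit scale.

**Lemma 4.4** (rescaling). *Let $R(\omega,z)$ be the sum of a form $H(z)\ge\|z\|^4/O(1)$ of degree four and a polynomial of degree at most three, all with moderate coefficients. Suppose that $\|\omega\|=1$, $z=O(\tau^{1/3})$, and*

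$$\tau^3(\nabla_zR)(\omega,z/\tau)=O\big((\|z\|+\tau)^4\big).$$

*Then, for small $\tau$, we have $z=O(\tau)$ and $(\nabla_zR)(\omega,z/\tau)=O(\tau)$.*

*Proof.* With $w=z/\tau$, Euler's identity for $H$ and the hypotheses give

$$\frac{\|w\|^3}{O(1)}-O(1)\le\|\nabla_zR(\omega,w)\|\le O(\tau)(1+\|w\|)^4\le O(\tau^{1/3})(1+\|w\|)^3.$$

Hence $w=O(1)$, and the middle inequality gives the second claim. □

## 5 Complexity Analysis

### 5.1 Stationary Points of (LS)

Far from a small array, $f$ is essentially a function of the bearing $\hat x$. We therefore begin by placing all the variables on a single sphere.

**Proposition 5.1.** *Given an instance of ITER, one can construct $\varepsilon>0$ and a polynomial $T$ of degree at most seven on the unit sphere of a space $(\mathbb R^{2k})^r$, such that every $\varepsilon$-critical point of $T$ has a block within $\alpha/6$ of a marker.*

*Proof.* Apply Proposition 4.1 to $g_1$ with $H(z)=\frac14\|z\|^4$. Then apply (3.1) to $R$, with $n/(2k)$ blocks. This gives a polynomial on $\mathbb S_n\times\mathbb R^n$ of the form

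$$R^+(\omega,z)=\tfrac14\|z\|^4+\sum_{i=0}^3C_i(\omega,z),$$

where $C_i$ is homogeneous of degree $i$ in $z$ and has total degree at most three. The condition $\|\nabla_zR^+\|\le1$ bounds $z$ independently of the parameter in (3.1). By Lemma 3.1 and Proposition 3.2, at every sufficiently accurate critical point of $R^+$, some block of $\omega$ is within $\alpha/7$ of a marker.

Fix $R^+$. For $(z',z)\in\mathbb S_{2n}$ and small $\tau$, put $E(z',z)=\sum_{i=0}^3\tau^{4-i}C_i(z',z)$ and

$$T(z',z)=\tfrac14\|z\|^4-\tfrac16\|z\|^6+\|z'\|^4E(z',z)-\|z\|^4E(z,z').$$

On the sphere, $T(z',z)+T(z,z')=\frac1{12}$. Exchanging the two halves therefore preserves criticality, and it suffices to consider a $\tau^5$-critical point with $\|z\|^2\le\frac12$.

Use the coordinates $(\omega,z)$, where $z'=\sqrt{1-\|z\|^2}\,\omega$. The derivatives of $T$ in these coordinates are $O(\tau^5)$. Since

$$\nabla_zT=\|z\|^2(1-\|z\|^2)z+O(\tau),$$

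we have $z=O(\tau^{1/3})$. Furthermore,

$$T-\tau^4R^+(\omega,z/\tau)=-\tfrac16\|z\|^6+\sum_{i=0}^3\tau^{4-i}\big(\|z'\|^4C_i(z',z)-C_i(\omega,z)\big)-\|z\|^4E(z,z').$$

Each term on the right is a power $\tau^j$ times a smooth function that vanishes to order at least $5-j$ at $z=0$. The right side thus has $z$-gradient $O((\|z\|+\tau)^4)$ and $\omega$-gradient $O((\|z\|+\tau)^5)$.

Lemma 4.4 gives $z=O(\tau)$ and $(\nabla_zR^+)(\omega,z/\tau)=O(\tau)$. Dividing the equation for $\omega$ by $\tau^4$ shows that $(\omega,z/\tau)$ is $O(\tau)$-critical for $R^+$. Finally, $z'=\omega+O(\tau)$. □

The next result shows that a small array can reproduce any such polynomial.

**Proposition 5.2.** *Let $T$ be a rational polynomial of degree at most seven on $\mathbb S_n$. For small $\tau$, one can construct pairwise distinct sensors $a_j=O(\tau)$ and ranges $d_j=1+O(\tau)$ with the following properties.*

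1. *Every $\tau^9$-stationary point $x$ satisfies $\|x\|=1+O(\tau)$, and $\hat x$ is $O(\tau)$-critical for $T$.*
2. *In every critical pair $(x,\mathbf u)$, either $x=0$ or $x$ is stationary.*

*Proof.* We first construct polynomially many rational vectors whose empirical moments up to order $14$ are those of the standard Gaussian distribution on $\mathbb R^n$.

In one dimension, no nonzero nonnegative polynomial has Gaussian mean zero. The Gaussian moment vector is therefore interior to the convex hull of the curve $(s,s^2,\ldots,s^{14})$. It follows that this vector is a rational convex combination of points of the curve with rational $s$. This gives a fixed finite multiset $Z\subset\mathbb Q$ with the required moments.

Now take $14$-wise independent coordinates, each uniform on $Z$. A sample space of polynomial size suffices (cf. [2]). For each prime factor $p$ of $|Z|$, counted with multiplicity, evaluate a random polynomial of degree at most $13$ at $n$ points of a field of size $p^r\in[n,pn]$, and keep one digit of each value.

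After adjoining the negatives of all sample vectors, we obtain $b_j$, $j=\pm1,\ldots,\pm J$, with $b_{-j}=-b_j$. We write $\operatorname{ave}$ for the average over these indices.

For a multi-index $\beta$, the restriction of $\partial^\beta\|x\|$ to the sphere equals $x^\beta\prod_{0\le i<|\beta|}(1-2i)$ plus terms of lower degree. We can therefore compute rational $t_\beta$ such that

$$\tilde T(x):=\sum_{|\beta|\le7}t_\beta\,\partial^\beta\|x\|$$

agrees with $T$ on the sphere. The empirical Gram matrix of the monomials of degree at most seven is the Gaussian one, and so it is nonsingular. Solving a linear system gives a polynomial $q$ of degree at most seven, with coefficients $O(\tau)$, such that

$$\operatorname{ave}\ q(b_j)\frac{(-b_j)^\beta}{\beta!}=\tau^{8-|\beta|}t_\beta,\qquad|\beta|\le7.$$

Take $m=2J+1$ and

$$a_0=0,\quad d_0=1,\qquad a_j=\tau b_j+j\tau^9e_1,\quad d_j=1+q(b_j)\quad(j\ne0).$$

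The sensors are distinct for small $\tau$, and $\bar a=0$.

Let $x\ne0$, and let $u_j$ be any subgradient of $\|\cdot-a_j\|$ at $x$. The convex function $\|\cdot-a_j\|+\|\cdot+a_j\|$ is minimal at the origin, so $\langle u_j+u_{-j},x\rangle\ge0$. Also $u_0=\hat x$. Hence

$$\Big\langle\frac1m\sum_jd_ju_j,\ \hat x\Big\rangle\ge\frac1m-O(\tau).$$

If $x-\frac1m\sum_jd_ju_j=O(\tau^9)$, it follows that $\|x\|\ge1/(2m)$. Then $u_j=\hat x+O(\tau)$ for all $j$, and so $\|x\|=1+O(\tau)$. In particular $x\notin\mathcal A$. This proves item 2 and the first part of item 1.

On the shell $\frac12\le\|x\|\le2$, expand $\operatorname{ave}\|x-\tau b_j\|$ to order eight in $\tau$. Every coefficient is radial, because the moments are Gaussian. Expanding $\operatorname{ave}\,q(b_j)\|x-\tau b_j\|$ to order seven gives $\tau^8\tilde T+O(\tau^9)$. Consequently, in $C^1$ on the shell,

$$f(x)=(\text{a function of }\|x\|)-4J\tau^8\,\tilde T(x)+O(\tau^9).$$

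At a $\tau^9$-stationary point, the tangential gradient of $\tilde T$ is thus $O(\tau)$. The same holds at $\hat x=x+O(\tau)$. □

We are ready for the main theorem.

**Theorem 5.1** (stationary points cannot be located). *Let the dimension be part of the input, and let all numbers be written in binary.*

1. *Finding an $\varepsilon$-stationary point of* (LS) *is PLS-complete.*
2. *For every fixed $\alpha\in(0,1)$, it is PLS-hard to find a point within distance $(1-\alpha)\bar d$ of some stationary point of* (LS). *The distance $\bar d$ is always achieved by $\bar a$.*

*Both hardness statements hold with pairwise distinct sensors.*

*Proof.* Membership is Proposition 2.1, and the statement about $\bar a$ follows from (2.1).

Given an instance of ITER, apply Propositions 5.1 and 5.2, and set $\varepsilon=\tau^9$. For small $\tau$, we have $\bar d\le1+\alpha/4$, and every $\varepsilon$-stationary point $x$ has a block within $\alpha/4$ of a marker. Suppose that $\|\tilde x-x\|\le(1-\alpha)\bar d$ for such an $x$. Then the same block of $\tilde x$ is within $1-\alpha/2$ of that marker. Applying Proposition 3.2 to each block of $\tilde x$ produces a solution of ITER. This proves item 2. The case $\tilde x=x$ proves the hardness in item 1. □

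**Remark 5.1.** The theorem applies to the limit of Algorithm 1 of [18], with penalty parameters greater than $2$. On the instances above, and in the notation of [18], start from

$$x^0=u_j^0=e_1,\qquad v_j^0=d_je_1,\qquad w_j^0=a_j-e_1.$$

The augmented Lagrangian starts at $-m/2+O(\tau)$. By [18, Proposition 3.4 and Theorem 4.1], it is nonincreasing, and the iterates converge to a critical pair at which it equals $F$. Since $F(0,\mathbf u)=O(\tau)$, the limit has $x\ne0$, and it is stationary by Proposition 5.2. Approximating this limit to within $(1-\alpha)\bar d$ is therefore PLS-hard.

### 5.2 Critical Pairs of the Reformulation

In the instances above, the sensor at the origin gives an obvious critical pair. A lower bound for critical pairs needs a different array, and we use one that surrounds the source.

Let $\mathcal U\subset\mathbb S_n$ consist of the vectors $\pm e_i$ and all vectors $\frac12(\pm e_i\pm e_j\pm e_k\pm e_l)$ with four distinct indices. Put $\mathcal A_n=\mathcal U\cup2\mathcal U$.

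**Lemma 5.1.** *Let $n\ge10$. For $i\le3$, the powers $\langle a,z\rangle^i$, $a\in\mathcal U$, span the forms of degree $i$. The form $\sum_{a\in\mathcal U}\langle a,z\rangle^4$ is of the type $H$ in (4.3).*

*Proof.* By duality, the first claim says that no nonzero form of degree $i$ vanishes on $\mathcal U$. Multiplying by coordinates, we may assume $i=3$. By the sign symmetries of $\mathcal U$, it suffices to consider multiples of $z_jz_kz_l$ with distinct indices, and forms $z_j\sum_lt_lz_l^2$. The first case is clear. In the second, vanishing at $e_j$ gives $t_j=0$. Any three of the other coefficients must then sum to zero, so they all vanish.

For the second claim, counting gives

$$\sum_{a\in\mathcal U}\langle a,z\rangle^4=3\binom{n-2}2\|z\|^4+\Big(2+\frac{n-10}3\binom{n-2}2\Big)\sum_iz_i^4.\qquad\square$$

**Theorem 5.2** (critical pairs). *When the dimension is part of the input and all numbers are written in binary, finding an $\varepsilon$-critical pair is CLS-complete. Hardness holds for the fixed array $\mathcal A_n$, with ranges that satisfy $\big|d_a-\|a\|\big|\le\frac2n\|a\|$.*

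*Proof.* Membership is Proposition 2.1. We reduce from (F2).

*The unperturbed instance.* Let $f_0$ be the objective for the ranges $\frac n{n-1}\|a\|$. For $a\in\mathcal U$, put $t=\langle a,x\rangle$ and $q=\|x\|^2-t^2$. For $s\in\{1,2\}$, the Taylor polynomial of degree four of $\|x-sa\|$ at the origin is

$$s-t+\frac q{2s}+\frac{qt}{2s^2}+\frac{4qt^2-q^2}{8s^3}.\tag{5.1}$$

When we average over $\mathcal U$, the odd terms cancel and $q$ becomes $(1-\frac1n)\|x\|^2$. The quadratic term of $f_0$ therefore vanishes, and the first nonconstant term of $f_0/(2m)$ is

$$H(x)=\frac{5n}{64(n-1)}\Big[\Big(1-\frac6n\Big)\|x\|^4+\frac5{|\mathcal U|}\sum_{a\in\mathcal U}\langle a,x\rangle^4\Big].$$

For $n\ge12$, this form is of the type (4.3) and is at least $\frac5{128}\|x\|^4$. The remainder in (5.1) and its gradient have bounds that do not depend on $n$. So there is an absolute constant $r_0\in(0,\frac12)$ with

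$$\frac{\|\nabla f_0(x)\|}{2m}\ge\frac{\|x\|^3}{10}\qquad\text{for }\|x\|\le r_0.\tag{5.2}$$

*The perturbation.* Apply Proposition 4.1, without a sphere, to the given quadratic program and this $H$. We obtain $R=H+C_1+C_2+C_3$ up to a constant, with $C_i$ homogeneous of degree $i$.

Modulo constants, the cubic Taylor polynomials of the distances to the four sensors $\pm a,\pm2a$ span $t$, $q$ and $qt$. With $\Delta$ the Laplacian,

$$q=\big(\tfrac12\|x\|^2\Delta-1\big)t^2,\qquad qt=\big(\tfrac16\|x\|^2\Delta-1\big)t^3.$$

On quadratic and cubic forms, respectively, these operators act as $-1$ on harmonic forms, and as $n-1$ and $(n-1)/3$ on multiples of $\|x\|^2$. They are therefore invertible. By Lemma 5.1, we can compute rational numbers $\eta_{a,i}$ such that, near the origin,

$$-\frac1m\sum_{a\in\mathcal A_n}\eta_{a,i}\|x-a\|=\text{const}+C_i(x)+O(\|x\|^4).$$

Set

$$d_a=\frac n{n-1}\|a\|+\sum_{i=1}^3\tau^{4-i}\eta_{a,i},\qquad\varepsilon=\tau^8.$$

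For small $\tau$, the ranges satisfy the stated bound.

*Every approximate critical pair is near the origin.* Let $(x,\mathbf u)$ satisfy (2.2), and put $r=\|x\|$. Then $x=\frac1m\sum_ad_au_a+O(\varepsilon)$, so $r\le3$. Whenever $\|x-a\|\ge\frac12$, the second condition in (2.2) gives

$$\Big\|u_a-\frac{x-a}{\|x-a\|}\Big\|\le2\sqrt\varepsilon.\tag{5.3}$$

Suppose that $r>0$. The mean of $\langle\hat a,\hat x\rangle^2$ over the sensors is $1/n$. Hence all but a fraction $n^{-1/2}$ of them satisfy $|\langle\hat a,\hat x\rangle|\le n^{-1/4}$. For these sensors (5.3) applies, and

$$d_a\langle u_a,\hat x\rangle\le\frac{\|a\|\,r}{\sqrt{\|a\|^2+r^2}}+c_0n^{-1/4}+O(\tau)$$

with an absolute constant $c_0$. For the other sensors we use $d_a\le3$. Averaging yields

$$r\le\frac r{\sqrt{1+r^2/4}}+(c_0+3)n^{-1/4}+O(\tau).$$

We may take $n$ larger than any absolute constant, and then $\tau$ small. This forces $r\le r_0$.

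*Conclusion.* Now (5.3) holds for every sensor, so $\nabla f(x)=O(\tau^4)$. Thus $\nabla f_0(x)=O(\tau)$, and (5.2) gives $x=O(\tau^{1/3})$. By the choice of the ranges,

$$\frac{\nabla f(x)}{2m}=\tau^3\nabla R(x/\tau)+O\big((\|x\|+\tau)^4\big).$$

Lemma 4.4 shows that $x/\tau$ is $O(\tau)$-critical for $R$. Proposition 4.1 turns it into the required approximate KKT point. □

## 6 Networks in the Plane

A large number of sources can take the place of a large dimension. A *network* has unknown sources $x_1,\ldots,x_M\in\mathbb R^2$ and a list of links. Each link $e$ joins a source to another source or to a fixed anchor, and carries a range $d_e>0$ and a weight $W_e>0$. With $\ell_e$ the length of the link, the objective is

$$\sum_eW_e(\ell_e-d_e)^2.$$

This is the maximum likelihood criterion for independent Gaussian errors of unequal variances. A configuration is *stationary* if all links have positive length and the gradient vanishes. If each source is linked to an anchor, a minimizer exists, and it is stationary by the argument of Section 2.

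We first bring (4.3) into a separable form.

**Lemma 6.1.** *Given an instance of ITER, one can construct $\varepsilon>0$, $B\ge1$, indices $i(1),\ldots,i(k)$, and a polynomial*

$$R(\xi,w)=\sum_{i=1}^Nw_i^4+\langle Aw,w\rangle+\langle b,w\rangle-\kappa\langle\xi,w^\flat\rangle,\qquad\kappa>0,$$

*on $\mathbb S_2\times\mathbb R^N$ with the following property. For every $\varepsilon$-critical point there is a solution $v$ with $|Bw_{i(l)}-c_l(v)|\le0.01$ for all $l$.*

*Proof.* Add the gates $\cos\pi\beta_l(y_2)$ to the circuit for $g_0$. By Proposition 3.1, they equal $c_l(v)$ at every $\frac12$-critical point. Apply Proposition 4.1 with $H=\sum_{a\in\mathcal U}\langle a,z\rangle^4$. By Lemma 5.1, the cubic part of $C$ can be written as $\sum_a\eta_a\langle a,z\rangle^3$. We may assume $\eta_{e_i}=0$ by moving these coefficients to $-e_i$.

In the quartic and cubic parts, replace $\langle a,z\rangle$ by an independent variable $w_a$. In the remaining terms, replace $z_i$ by $w_{e_i}$. Add the penalty $\Lambda\operatorname{dist}(w,V)^2$, where $V=\{(\langle a,z\rangle)_a:z\in\mathbb R^n\}$ and $\Lambda$ is large.

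At a $1/\Lambda$-critical point, the inner product of the gradient with $w$ gives $w=O(1)$. The gradient equation then gives $\operatorname{dist}(w,V)=O(1/\Lambda)$. Differentiating along $V$ shows that $(\xi,(w_{e_i})_i)$ is $O(1/\Lambda)$-critical for (4.3). Finally, translating each $w_a$ by $\eta_a/4$ removes the cubic terms and leaves the $w_{e_i}$ unchanged. □

The next lemma realizes one fourth power by four anchors. For $z=(h,y)\in\mathbb R^2$, let

$$\Psi(z)=\frac85\sum_{s\in\{\pm1,\pm2\}}\big(\|z-se_1\|-|s|\big)^2.$$

**Lemma 6.2.** *Near the origin,*

$$\partial_h\Psi=h\big(\tfrac{64}5+O(\|z\|^2)\big),\qquad\partial_y\Psi=4y^3+O(h^2|y|+|y|^5).$$

*Wherever $\Psi$ is differentiable, $\|\nabla\Psi(z)\|\ge c_1\min\{\|z\|^3,\|z\|\}$ for an absolute constant $c_1>0$.*

*Proof.* The expansions follow from Taylor's formula, since $\Psi$ is even in each variable. They imply the lower bound near the origin. The bound is also clear for large $z$.

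For the remaining region, write $\|z\pm e_1\|=p\pm q$, where $p\ge1\ge|q|$. The contribution of the anchors $\pm e_1$ to $\langle\nabla\Psi(z),z\rangle$ is a positive multiple of

$$p^2+q^2-1-\frac{p(p^2-1)}{p^2-q^2}.$$

For $p>1$, this expression is concave in $q^2\in[0,1]$ and positive at both endpoints. For $p=1$ and $|q|<1$, it equals $q^2$. It is therefore positive except at the origin and at $\pm e_1$. By scaling, the analogous statement holds for the pair $\pm2e_1$. The contribution of each pair is continuous and positive at the anchors of the other pair. Their sum is thus bounded away from zero on compact sets that avoid the origin. □

**Theorem 6.1** (planar networks). *Given a weighted planar network with data in binary, it is PLS-hard to find points $\tilde x_1,\ldots,\tilde x_M$ such that*

$$\frac1M\sum_{i=1}^M\|\tilde x_i-x_i\|^2\le\frac19$$

*for some stationary configuration $(x_1,\ldots,x_M)$. This holds even if every source is linked to an anchor, all anchors lie in the unit disc, and all ranges are at most $1$.*

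*Proof.* Take $R$ from Lemma 6.1, let $\tau$ be small, and put $\Theta=20N$. We build a network whose anchors have norm at most $\Theta$ and whose ranges are at most $\Theta$. At the end we divide all lengths by $\Theta$.

For $1\le i\le N$, introduce a source $x_i=P_i+z_i$, where $P_i=(10i,0)$ and $z_i=(h_i,y_i)$. The links are as follows.

1. Join $x_i$ to the anchors $P_i+se_1$, $s\in\{\pm1,\pm2\}$, so that they contribute $\Psi(z_i)$.

2. Write $\langle Ay,y\rangle-\frac38(y_1^2+y_2^2)$ as a sum of terms $\mu(y_i-y_j)^2$ and $\mu y_i^2$, with $\mu\ne0$. For a term of the first kind, join $x_i$ to $x_j$. For a term of the second kind, join $x_i$ to the anchor $P_i+3e_1$. Use the weight $2\tau^2|\mu|$. The range is $1-\frac12\operatorname{sign}\mu$ times the length of the link at $z=0$.

3. If $b_i\ne0$, join $x_i$ to the anchor $P_i-\operatorname{sign}(b_i)e_2$, with weight $\tau^3|b_i|$ and range $\frac12$.

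4. Add a source $x_0=(15,5)+p$. Join it to the anchor $(15,5)$, with weight $3\tau^2$ and a rational range $\frac{2\sqrt2}3\kappa\tau+O(\tau^2)$. Join it to $x_1$ and $x_2$, with weight $\tau^2$ and a rational range $5\sqrt2+O(\tau^2)$.

5. For each $l\le k$, add a *display source*. Join it to the origin, with weight $1$ and range $\Theta$. Join it also to $x_{i(l)}$ and to the anchor $a_l=-P_{i(l)}+(\tau/B)e_1$, each with weight $\tau^4$ and range $\tau^4$. Repeat this group of $k$ sources until display sources make up at least nine tenths of all sources.

Consider a stationary configuration. A display source $x$ satisfies

$$(\|x\|-\Theta)\hat x+\tau^4\big(2x-x_{i(l)}-a_l\big)=O(\tau^8),\tag{6.1}$$

so $x=O(1+\|z\|)$. The equation for $x_0$ gives $3\|p\|\le2\|p\|+\|z_1\|+\|z_2\|+O(\tau)$, so $p=O(\|z\|+\tau)$. The equations for the $x_i$ now give

$$\nabla\Psi(z_i)=O(\tau^2)(1+\|z\|).$$

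Lemma 6.2, applied to the largest $z_i$, yields $z=O(\tau^{2/3})$. The horizontal equations then yield $h=O(\tau^2)$.

Put $\varrho=\|y\|+\tau$. Express $p$ in the orthonormal basis $(1,1)/\sqrt2$, $(-1,1)/\sqrt2$, and let $\xi=\hat p$. The residuals of the links from $x_0$ to $x_1$ and $x_2$ form the vector $p-y^\flat/\sqrt2+O(\varrho^2)$. The equation for $x_0$ becomes

$$4p-2\sqrt2\,\kappa\tau\,\xi-y^\flat/\sqrt2=O(\varrho^2).\tag{6.2}$$

These two links therefore contribute

$$\tau^2(y^\flat-\sqrt2\,p)+O(\varrho^4)=\tfrac34\tau^2y^\flat-\kappa\tau^3\xi+O(\varrho^4)$$

to the gradient in $y^\flat$. Up to $O(\varrho^4)$, the links of types 1, 2 and 3 contribute the $y$-gradients of

$$\sum_iy_i^4,\qquad\tau^2\big(\langle Ay,y\rangle-\tfrac38\|y^\flat\|^2\big),\qquad\tau^3\langle b,y\rangle.$$

The links of type 5 contribute $O(\tau^4)$. Adding these terms gives $\tau^3(\nabla_wR)(\xi,y/\tau)=O(\varrho^4)$.

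By Lemma 4.4, $y=O(\tau)$ and $(\nabla_wR)(\xi,y/\tau)=O(\tau)$. By (6.2), $y^\flat/\tau$ is parallel to $\xi$ up to $O(\tau)$. Thus $(\xi,y/\tau)$ is $O(\tau)$-critical for $R$. Lemma 6.1 provides a solution $v$ such that

$$x_{i(l)}+a_l=\frac\tau B\big(1,\ c_l(v)+\delta_l\big)+O(\tau^2),\qquad|\delta_l|\le0.01.$$

By (6.1), the corresponding display source has norm $\Theta+O(\tau^4)$, and the component of this vector orthogonal to it is $O(\tau^4)$. After division by $\Theta$, that source lies within $0.05$ of one of the points $\pm(1,c_l(v))/\sqrt2$.

Now let $\tilde x$ be an estimate as in the theorem. Its mean squared error over the display sources is at most $10/81$. Hence, in some group of $k$ display sources, at least $65\%$ have error at most $0.6$. Since $0.6+0.05<1/\sqrt2$, the product of the two estimated coordinates of each such source has the sign $c_l(v)$. This group yields a word whose inner product with $c(v)$ is at least $0.3k$. Applying (F3) to every group and testing the candidates solves ITER. □

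## References

[1] A. A. Ahmadi and G. Hall. On approximate computation of critical points. arXiv:2601.21917, 2026.

[2] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4):567–583, 1986.

[3] Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. In *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

[4] A. Beck, P. Stoica, and J. Li. Exact and approximate solutions of source localization problems. *IEEE Trans. Signal Process.*, 56(5):1770–1778, 2008.

[5] A. Beck, M. Teboulle, and Z. Chikishev. Iterative minimization schemes for solving the single source localization problem. *SIAM J. Optim.*, 19(3):1397–1416, 2008.

[6] C. Daskalakis and C. H. Papadimitriou. Continuous local search. In *Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms*, 2011.

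[7] E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, and J. Urschel. Multidimensional scaling: approximation and complexity. arXiv:2109.11505, 2021.

[8] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39(6):2531–2597, 2010.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 70(1), 2022. arXiv:2011.01929.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proc. 56th ACM Symposium on Theory of Computing*, 2024. arXiv:2311.13738.

[11] E. Gur, S. Sabach, and S. Shtern. Alternating minimization based first-order method for the wireless sensor network localization problem. *IEEE Trans. Signal Process.*, 68:6418–6431, 2020.

[12] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. In *Proc. 32nd ACM Symposium on Theory of Computing*, 2000.

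[13] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Proc. 36th Conference on Learning Theory*, 2023. arXiv:2310.09157.

[14] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *J. Comput. System Sci.*, 37(1):79–100, 1988.

[15] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.*, 19(4):742–749, 1990.

[16] R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *Proc. 14th IEEE Conference on Computational Complexity*, 1999.

[17] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson. Single-source localization as an eigenvalue problem. arXiv:2502.18135, 2025.

[18] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey. A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem. *J. Global Optim.*, 69(4):889–909, 2017.

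[19] T. Morioka. *Classification of search problems and their definability in bounded arithmetic*. Master's thesis, University of Toronto, 2001.

[20] M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. System Sci.*, 62(2):236–266, 2001.
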